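# Instance Optimality of Thin-Direction Branching and Its Applications to Algorithm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-cut method may choose its disjunctions and cutting planes after seeing the instance, for example with a neural network. We ask how much this freedom can gain over one classical rule fixed in advance. We answer the question for the closest vector problem, and more generally for unconstrained integer minimization of well-conditioned convex functions. If an instance in $n$ variables has any branch-and-cut proof of size $S$, with arbitrary split disjunctions, split cuts and coefficients, then enumeration along the thinnest lattice directions solves it with $n^{\operatorname{polylog} S}$ nodes. These directions depend on the lattice but not on the target. Conversely, every fixed basis loses a quasi-polynomial factor on some targets, already for $\mathbb Z^n$. The main tool is a flatness theorem in which the logarithm of the proof size replaces the dimension: an ellipsoid refuted by a tree of size $S$ has lattice width $O(\log^{20} S)$.

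## 1 Background and motivation

Data-driven algorithm design originally sought one parameter setting that works well for a distribution of instances, as in the work of Balcan et al. on cutting planes [3]. Cheng, Khalife, Fiedorowicz and Basu [9] instead learn a *map* from instances to parameters. Their key observation is that, once the instance is fixed, a continuum of choices splits into finitely many pieces, which can be counted one layer at a time. This bounds the number of samples needed to compete with the best neural network of a given architecture.

A different question, not considered in [9], is how much there is to gain:

> Can the best tree for each instance be far smaller than the tree produced by a single fixed rule?

The natural fixed rule goes back to Lenstra [21]: branch on a direction in which the relaxation is thinnest. For polytopes, Krishnamoorthy [18] showed that a thin direction can be a poor choice. Polytopes are not the rule's main use, however. In the closest vector problem the relaxations are ellipsoids, and enumeration on a reduced basis [12, 17, 24] is a standard exact method. To our knowledge, it was open whether general branching and cutting could solve in polynomial size some instances on which this enumeration takes exponential size. We show that they cannot.

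### 1.1 Branch-and-cut for convex integer minimization

**Our approach and results.** Our accounting loosely resembles that of [9]. Fix the instance, forget how the decisions were computed, keep only the finitely many pieces they produce, and count level by level. Here the pieces are the leaves of a tree and the levels are codimensions of lattice subspaces. The pseudo-dimension bounds of [9] are not invoked, and the counts come from convex geometry.

1. Thin-direction enumeration is within a quasi-polynomial of the smallest branch-and-cut tree on *every* instance (Theorem 2.4 and Corollary 3.1).
2. No fixed basis is within a polynomial (Proposition 3.2).
3. Every ellipsoid refuted by a small tree is flat (Theorem 2.5). As a consequence, in the worst case a tree of polynomial size improves on the bound from a single split by only a polylogarithmic factor (Proposition 3.3).

**Comparison with prior work.** The guarantees we know for lattice enumeration are worst-case bounds in the dimension [16, 17, 21] or hold for random instances [22]. Laarhoven [19] recently studied the best basis for enumeration in a random lattice. None of these results compares enumeration with general trees on a given instance.

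Lower bounds for general trees, also called Stabbing Planes proofs [7], have been obtained by counting constraints [10, 11] and by monotone interpolation [14]. They apply to particular families. Theorem 2.5 applies to any convex set containing a wide ellipsoid.

Our proof adapts several known ideas:

- the sunflower step in Razborov's method of approximations [23];
- density restoration, as used in lifting theorems [13];
- the comparison of Macbeath regions with caps [6];
- recursion into the smaller subtree [8, 14].

## 2 Formal statement of results

We write $\pi x$ for the standard inner product. Logarithms are in base two unless written $\ln$.

### 2.1 Preliminaries

**Definition 2.1 (Branching trees).** A *branching tree* is a finite binary tree in which the two edges leaving each internal node carry inequalities $\pi x\le\beta$ and $\pi x\ge\beta+1$, with $\pi\in\mathbb Z^n$ and $\beta\in\mathbb Z$. The *region* of a node is the polyhedron defined by the inequalities on its path from the root. The *size* of the tree is its number of leaves.

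The tree *refutes* a set $C$ if no leaf region meets $C$. It *proves* $f\ge\tau$ if it refutes $\{x:f(x)<\tau\}$.

This model includes Chvátal–Gomory cuts and rational split cuts, at any node and of any rank. To add a split cut $\alpha x\le\gamma$ with $\alpha$ integral, branch on $\alpha x\le\lfloor\gamma\rfloor$, and close the other child using the split that justifies the cut. This costs two leaves.

**Definition 2.2 (Lattice width).** A *lattice flat* is the affine hull of a nonempty subset of $\mathbb Z^n$. A *body* is a compact convex set whose affine hull is a lattice flat. The *lattice width* of a body $B$ is the infimum of $\max_B\pi x-\min_B\pi x$ over all $\pi\in\mathbb Z^n$ that are nonconstant on $B$.

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ induced by an inner product. A differentiable function $f$ is *$\kappa$-conditioned* if, for all $x,y$,
$$\|x-y\|^2\le f(x)-f(y)-\nabla f(y)(x-y)\le\kappa\|x-y\|^2.\tag{1}$$

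**Definition 2.3 (Enumeration).** Let $\pi_1,\dots,\pi_n$ be a basis of $\mathbb Z^n$. For $0\le j\le n$, a *node of level $j$* is a flat $\{x:\pi_1x=b_1,\dots,\pi_jx=b_j\}$ with $b\in\mathbb Z^j$. Let $N(f,\tau)$ be the number of nodes, over all levels, on which $\min f\le\tau$.

Put $L_j=\{v:\pi_1v=\dots=\pi_jv=0\}$. The basis is *thin* if each $\pi_j$ minimizes
$$\max\{\pi v:v\in L_{j-1},\ \|v\|\le1\}$$
among the integer vectors $\pi$ that do not vanish on $L_{j-1}$. We denote this minimum by $\lambda_j$.

A thin basis always exists and depends only on the norm. This is reciprocal Korkine–Zolotarev reduction [20].

### 2.2 Our results

**Theorem 2.4.** There is an absolute constant $c$ with the following property. Let $f$ be $\kappa$-conditioned, and suppose that some branching tree of size $S$ proves $f\ge\tau$. Then for every thin basis,
$$N(f,\tau)\le(2n)^{c\,\kappa\log^{40}(2S)}.$$

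The theorem rests on the following statement, in which the dimension does not appear.

**Theorem 2.5.** There is an absolute constant $h_0$ such that the following holds for all integers $h\ge h_0$. If a body of positive dimension is an ellipsoid of lattice width at least $h^{20}$, then every branching tree that refutes it has size at least $2^h$.

Some assumption on the shape is necessary. The simplex $\{x: x_i\ge\frac1{2n}\text{ for all }i,\ \sum_i x_i\le n-\frac12\}$ has lattice width $n-1$, and it is refuted with $n+1$ leaves.

## 3 Application to the closest vector problem

Let $G$ be a nonsingular $n\times n$ matrix, and use the norm $\|x\|=\|Gx\|_2$. An instance is a target $t\in\mathbb R^n$. The goal is to minimize $f_t(x)=\|x-t\|^2$ over $\mathbb Z^n$, and we denote the minimum by $\mathrm{OPT}(t)$. Every $f_t$ is $1$-conditioned.

### 3.1 One basis against all selectors

**Corollary 3.1.** Fix $G$ and a thin basis. Let $t$ be any target for which some branching tree of size $S$ proves $f_t\ge\mathrm{OPT}(t)$. Then best-first enumeration finds an optimal solution and certifies it after evaluating $(2n)^{O(\log^{40}(2S))}$ nodes.

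The competing tree may come from any map from targets to decisions, including a neural network of any size. The comparison holds target by target, and so it holds under every distribution of targets.

### 3.2 The quasi-polynomial loss is necessary

**Proposition 3.2.** Let $G$ be the identity and let $k\le n$. For every basis of $\mathbb Z^n$ there is a target $t$ such that a tree of size $2^k$ proves $f_t\ge\mathrm{OPT}(t)$, while
$$N(f_t,\mathrm{OPT}(t))\ge\binom{\lfloor n/4\rfloor}{\lfloor k/8\rfloor}.$$

For $k=\lfloor\log n\rfloor$, the tree has size at most $n$ and enumeration has $n^{\Omega(\log n)}$ nodes.

### 3.3 Bounds obtained from small trees

**Proposition 3.3.** For every $n$ there are $G$ and $t$ such that, whenever a tree of size $S$ proves $f_t\ge r^2$,
$$r\le O\!\left(\frac{\log^{20}(2S)}{n}\right)\sqrt{\mathrm{OPT}(t)}.$$

A single split always achieves $r=\Omega(1/n)\sqrt{\mathrm{OPT}(t)}$ [4]. The polynomial-size certificates of Aharonov and Regev achieve $\Omega(1/\sqrt n)\sqrt{\mathrm{OPT}(t)}$ [1]. Branch-and-cut therefore needs size $2^{n^{\Omega(1)}}$ to match those certificates.

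## 4 Discussions and open questions

For the closest vector problem, adapting branching and cutting to the target is worth a quasi-polynomial factor and no more. The exponent of $\log S$ in Theorem 2.4 lies between $1$ and $40$. We have not optimized it, and our constants are far too large to say anything about practical sizes.

Computing a thin basis requires solving shortest vector problems. This is done once per lattice and is not included in the node count. Our model also excludes nonlinear cuts and reformulations that introduce new integer variables. Finally, we do not know whether Theorem 2.5 extends to all centrally symmetric bodies.

## A Auxiliary lemmas

We use the theorems of Brunn–Minkowski and Helly, together with the following results.

- **Flatness [5].** A centrally symmetric compact convex set in $\mathbb R^j$, with any center, contains an integer point if its width along every nonzero integer vector is at least $\mathrm{Flt}(j):=Cj\log(j+2)$. Here $C$ is an absolute constant.
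- **Centroids [15].** A halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.
- **Caps [2, Lemma 2.2].** A halfspace at distance $s$ from the center of a unit sphere in $\mathbb R^d$, and not containing the center, has spherical measure at most $e^{-ds^2/2}$. Averaging over radii gives the same bound for the unit ball.
- **Minkowski.** A Euclidean lattice of rank $j$ and minimum length $\lambda$ has determinant at least $(\lambda/\sqrt j)^j$.

**Volumes.** We freely identify a $d$-dimensional lattice flat with $\mathbb R^d$, so that its integer points become $\mathbb Z^d$. Branching trees restrict to branching trees under this identification.

On translates of a rational subspace $L$, volume is normalized so that $L\cap\mathbb Z^d$ has covolume one. In dimension zero, a point has volume one. If $L$ has codimension $j$, then $L=\ker A$ for an integer matrix $A$ with $A\mathbb Z^d=\mathbb Z^j$, and
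$$\operatorname{vol}(X)=\int_{\mathbb R^j}\operatorname{vol}(X\cap\{Ax=y\})\,dy.$$
We call $X\cap\{Ax=y\}$ a *$j$-section* of $X$. The vector $y$ need not be integral.

**Spread.** A body $B$ is *$(q,J,D)$-spread* if, for every $j\le J$, each $j$-section taken within $\operatorname{aff}B$ has volume at most $Dq^{-j}\operatorname{vol}(B)$. Scaling $B$ by a factor $s$ replaces $q$ by $sq$.

**Margin.** For a compact convex set $K$, a lattice flat $E$ and a point $z\in K\cap E$, define the *margin*
$$\omega_K(z,E)=\inf_{\pi}\ \max\{\pi v:z\pm v\in K\cap E\},$$
where $\pi$ ranges over the integer vectors that are nonconstant on $E$. If $E$ is a point, the margin is $+\infty$. The margin is nonnegative, monotone in $K$, and concave and upper semicontinuous in $z$. For a body $B$ we abbreviate $\omega_B(z)=\omega_B(z,\operatorname{aff}B)$.

**Lemma A.1.** Let $K\subset\mathbb R^d$ be compact and convex, let $z\in K$, and let $A$ have linearly independent rows $\pi_1,\dots,\pi_j$, with $j\ge1$. Suppose that, for each $i$, we have $\pi_iv<w$ whenever $z\pm v\in K$ and $\pi_1v=\dots=\pi_{i-1}v=0$. Then there is an open halfspace $H\ni z$, possibly all of $\mathbb R^d$, such that $A(K\cap H)$ has Lebesgue measure at most $(6w)^j$.

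*Proof.* Assume $z=0$ and fix $i$. The compact set $K\times K$ is disjoint from the closed convex set
$$\{(v,-v):\pi_1v=\dots=\pi_{i-1}v=0,\ \pi_iv\ge w\}.$$
Separate them strictly by a functional $(\alpha,\alpha')$ that is larger on the second set. Put $a=\max_K\alpha x\ge0$ and $a'=\max_K\alpha'x\ge0$.

Since $(\alpha-\alpha')v$ is bounded below on the second set, $\alpha-\alpha'$ equals $\mu\pi_i$ plus a combination of $\pi_1,\dots,\pi_{i-1}$, with $\mu\ge0$. Strict separation gives $a+a'<\mu w$. Hence $\mu>0$, and we rescale so that $\mu=1$.

The affine functions $g_i=a-\alpha x$ and $g_i'=a'-\alpha'x$ are nonnegative on $K$, and $g_i(0)+g_i'(0)<w$. Let
$$H=\Big\{x:\sum_i(g_i+g_i')(x)<jw\Big\}.$$
Then $0\in H$, and $\sum_i|g_i'-g_i|<jw$ on $K\cap H$. The vector $(g_i'-g_i)_{i\le j}$ is the image of $Ax$ under an affine map whose linear part is unit triangular. So $A(K\cap H)$ has measure at most $(2jw)^j/j!\le(6w)^j$. ∎

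**Lemma A.2.** The centroid $z$ of a $(q,1,1)$-spread body $B$ satisfies $\omega_B(z)\ge q/20$.

*Proof.* If $\omega_B(z)<w$, then some primitive $\pi$ satisfies the hypothesis of Lemma A.1 with $j=1$. The resulting halfspace contains $z$ and contains at most a $6w/q$ fraction of $B$. Thus $6w/q\ge1/e$. ∎

The next lemma removes the factor $D$ while staying on a lattice flat.

**Lemma A.3.** Let $B$ be a $(q,J,D)$-spread body, let $0<p<q$ and $0<\eta<1$, and let $r$ be an integer with $\ln D/\ln(q/p)\le r\le J$. Suppose that $\omega_B(z)\ge\mathrm{Flt}(r)/\eta$ for some $z\in B$. Then $B$ contains a body of dimension at least $\dim B-r$ that is both $((1-\eta)p,J-r,1)$-spread and $((1-\eta)q,J-r,D)$-spread.

*Proof.* Among all $j$-sections with $j\le J$, choose $B_1=B\cap\{Ax=y\}$ to maximize $p^j\operatorname{vol}(B_1)$. The choice $j=0$ has value $\operatorname{vol}(B)$. Only subspaces of bounded covolume can match this value, and there are finitely many of them. For each subspace, the section volume is upper semicontinuous in $y$. So the maximum is attained.

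Since $\operatorname{vol}(B)\le p^j\operatorname{vol}(B_1)\le D(p/q)^j\operatorname{vol}(B)$, we have $j\le r$.

For $i\le J-r$, an $i$-section of $B_1$ is a $(j+i)$-section of $B$. By maximality, its volume is at most $p^{-i}\operatorname{vol}(B_1)$. Its volume is also at most $Dq^{-j-i}\operatorname{vol}(B)\le Dq^{-i}\operatorname{vol}(B_1)$.

It remains to move to a lattice flat. Let $M=\{v:z\pm v\in B\}$. The symmetric set $(1-\eta)y+\eta A(z+M)$ has width at least $2\,\mathrm{Flt}(r)$ along every nonzero integer vector. Hence $(1-\eta)y+\eta A(z+v)\in\mathbb Z^j$ for some $v\in M$. The set $(1-\eta)B_1+\eta(z+v)\subseteq B$ is the required body. ∎

From now on $h$ is a sufficiently large integer, and
$$\ell=h^{1/100},\qquad W=h^2\ell,\qquad W_j=(1+j/h)W,\qquad \Delta=100h^2W,\qquad \theta=(h^{14}\ell^7)^{-h}.$$
Let $K\subset\mathbb R^d$ be compact and convex, and let $V=\{x:\sigma x\ge\gamma\}$, where $\sigma=0$ is allowed. A lattice flat $E$ of codimension $j\le h$ is *active for $(K,V)$* if some $z\in K\cap V\cap E$ has $\omega_K(z,E)\ge W_j$. We call such a point $z$ a *witness*. Shrinking $K$ cannot make a flat active.

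**Lemma A.4.** If no flat of codimension less than $j$ is active, then at most $\Delta^j$ flats of codimension $j$ are active.

*Proof.* Suppose not. Take a finite family of more than $\Delta^j$ active flats $E$ of codimension $j$, with witnesses $z_E$. Choose a lattice flat $E_0$, of largest possible codimension $i$, that contains $m>\Delta^{j-i}$ members of the family. The whole space qualifies, and necessarily $i<j$, so $m>\Delta$. By maximality, each lattice flat of codimension $i+1$ contains fewer than $m/\Delta$ members.

Let $z\in K\cap V\cap E_0$ be the average of the witnesses of the $m$ members in $E_0$. We show that $\omega_K(z,E_0)\ge W_i$, which contradicts the hypothesis. Let $\pi$ be an integer vector that is nonconstant on $E_0$, and suppose it is constant on exactly $m'$ of these members.

*Case $m'\le m/(2h)$.* For each of the other members, choose $v_E$ with $z_E\pm v_E\in K\cap E$ and $\pi v_E\ge W_j$. Put $v=\frac1m\sum v_E$. Then $z\pm v\in K\cap E_0$, and
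$$\pi v\ge\Big(1-\frac1{2h}\Big)W_j\ge W_{j-1}\ge W_i.$$

*Case $m'>m/(2h)$.* Sort the $m'$ members by their value of $\pi$. These values are integers, and each occurs fewer than $m/\Delta$ times. Let $k=\lfloor m'/3\rfloor\ge m/(8h)$. The middle $m'-2k$ members take more than $\Delta/(6h)$ distinct values.

Let $v$ be $1/m$ times the difference between the sum of the top $k$ witnesses and the sum of the bottom $k$. Both $z+v$ and $z-v$ are convex combinations of witnesses, so they lie in $K\cap E_0$. Moreover,
$$\pi v\ge\frac1{8h}\Big(\frac{\Delta}{6h}-1\Big)\ge2W\ge W_i.\qquad∎$$

**Lemma A.5.** Suppose that $d<2^h$ and $\operatorname{vol}(K)\le\nu$, where $\nu>0$. Then at least one of the following holds.

(a) There is a compact convex set $K'\subseteq K$ with $\operatorname{vol}(K\setminus K')\le2^{-h-1}\nu$ such that no flat is active for $(K',V)$.

(b) Some flat $E$ that is active for $(K,V)$ satisfies $\operatorname{vol}(K\cap V\cap E)\ge\theta\nu$, with volume measured in $E$.

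*Proof.* Assume that (b) fails. Then it also fails for every compact convex subset of $K$. We shrink $K$ in rounds $j=0,\dots,h$, so that after round $j$ no flat of codimension at most $j$ is active.

At the start of round $j$, Lemma A.4 leaves at most $\Delta^h$ active flats of codimension $j$. For each such flat $E$ we construct a compact convex subset $K_E$ of the current set $K$ for which $E$ is not active. We then replace $K$ by the intersection of these subsets.

Write $E=\{Ax=b\}$ with $A\mathbb Z^d=\mathbb Z^j$. The function $\varphi(y)=\operatorname{vol}(K\cap\{Ax=y\})/\nu$ is log-concave and has integral at most one. Let $y_0$ maximize it, and put $\varepsilon=(h^6\ell^3)^{-h}$.

*Case $\varphi(y_0)\ge\varepsilon$.* For $x\in K$, define
$$\psi(x)=\operatorname{vol}\{x'\in K:Ax'=Ax,\ \sigma x'\ge\sigma x\}/\nu.$$
This function is upper semicontinuous, and it is log-concave by Brunn–Minkowski. So $K_E=\{x\in K:\psi(x)\ge\theta\}$ is compact and convex. It misses $V\cap E$, because (b) fails.

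In each section $\{Ax=y\}$, the removed points form a nested union of sets of volume less than $\theta\nu$. Therefore
$$\operatorname{vol}(K\setminus K_E)\le\nu\int\min(\varphi,\theta)\le\nu\sqrt\theta\int\sqrt\varphi.$$
Integrating $\varphi\big(\frac{y+y_0}2\big)\ge\sqrt{\varphi(y)\varphi(y_0)}$ over $y$ gives $\int\sqrt\varphi\le2^j/\sqrt\varepsilon$. The loss is thus at most $2^h\sqrt{\theta/\varepsilon}\,\nu$.

*Case $\varphi(y_0)<\varepsilon$.* If $j=0$, take $K_E=\emptyset$, which loses less than $\varepsilon\nu$. Otherwise let $Z$ be the compact convex set of witnesses for $E$, and fix $z\in Z$. We construct independent integer vectors $\pi_1,\dots,\pi_j$, all constant on $E$.

Given the first $i-1$ of them, the flat $E'=\{x:\pi_s(x-z)=0\text{ for }s<i\}$ contains $E$. It is therefore a lattice flat, and it is not active because its codimension is $i-1<j$. Hence some $\pi_i$, nonconstant on $E'$, satisfies
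$$\max\{\pi_iv:z\pm v\in K\cap E'\}<W_{i-1}.$$
Since $\omega_K(z,E)\ge W_j$, this $\pi_i$ is constant on $E$.

The matrix with rows $\pi_1,\dots,\pi_j$ equals $UA$ for a nonsingular integer matrix $U$, and $|\det U|\ge1$. Lemma A.1 with $w=2W$ now gives an open halfspace $H_z\ni z$ such that
$$\operatorname{vol}(K\cap H_z)\le(12W)^j\varepsilon\nu.$$
The compact convex sets $Z\setminus H_z$, for $z\in Z$, have empty intersection. By Helly's theorem, at most $d+1\le2^h$ of the halfspaces cover $Z$. Remove these halfspaces from $K$ to obtain $K_E$. No witness for $E$ remains, and the loss is at most $(24W)^h\varepsilon\nu$.

Over all rounds, the total loss is at most
$$(h+1)\Delta^h\max\Big\{2^h\sqrt{\theta/\varepsilon},\ (24W)^h\varepsilon\Big\}\,\nu=(h+1)(2400/\ell)^h\nu\le2^{-h-1}\nu.\qquad∎$$

## B Proofs of main results

Define
$$\eta=1/h,\qquad p=h^3\ell^2,\qquad r=\lceil h\ln(1/\theta)\rceil=O(h^2\log h),$$
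and, for $0\le k\le h$,
$$Q_k=h^{17}\ell^9(1-\eta)^{-4k},\qquad J_k=1+k(h+r).$$
Then $(Q_k/p)^h\ge1/\theta$. For large $h$ we also have
$$W/2\ge\mathrm{Flt}(h)/\eta,\qquad \eta p/40\ge2W+1,\qquad p/80\ge\mathrm{Flt}(r)/\eta,\tag{2}$$
as well as $Q_h\le256h^{17}\ell^9$ and $J_h\le h^3\ell$.

**Lemma B.1.** Let $0\le k\le h$, and let $B$ be a $(Q_k,J_k,1)$-spread body of dimension $d<2^h$. Every tree that refutes $B$ has size at least $2^k$.

*Proof.* We use induction on $k$. The case $k=0$ is trivial. Let $k\ge1$, identify $\operatorname{aff}B$ with $\mathbb R^d$, and write $Q=Q_k$, $J=J_k$ and $\nu=\operatorname{vol}(B)$.

Suppose that a tree with fewer than $2^k$ leaves refutes $B$. Walk from the root to a leaf, always entering a larger subtree. After changing signs, the inequalities on this path are $\pi_sx\le\beta_s$ for $s=1,\dots,m$, where $m<2^k$. The other edge at step $s$ carries $V_s=\{x:\pi_sx\ge\beta_s+1\}$, and its subtree has fewer than $2^{k-1}$ leaves.

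We construct compact convex sets $B=K_0\supseteq K_1\supseteq\dots\supseteq K_m$ such that no flat is active for $(K_s,V_s)$ and each step loses volume at most $2^{-h-1}\nu$. Once $K_t$ has been constructed, it has the following property.

> $(*)$ If $E$ is a lattice flat of codimension at most $h$, $x\in K_t\cap E$, and $\omega_{K_t}(x,E)\ge2W+1$, then $\pi_sx\le\beta_s$ for all $s\le t$.

To see this, suppose that $\pi_sx>\beta_s$. By monotonicity, $\omega_{K_s}(x,E)\ge2W+1$. If $\pi_s$ is constant on $E$, its value there is an integer, so $x\in V_s$ and $E$ is active for $(K_s,V_s)$. Otherwise choose $v$ with $x+v\in K_s\cap E$ and $\pi_sv\ge2W+1$. The point $x+v/(2W+1)$ lies in $V_s$, and by concavity it has margin at least $2W$. Again $E$ is active. Both cases are contradictions, which proves $(*)$.

Given $K=K_{t-1}$, apply Lemma A.5 with $V=V_t$. Alternative (a) supplies $K_t$, so it suffices to rule out (b). Suppose that $E$ is active, has codimension $j$ and witness $z$, and that $F=K\cap V_t\cap E$ has volume at least $\theta\nu$. We find a spread body inside $F$ that the smaller subtree refutes.

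*Step 1: a body of small codimension.* The set $F$ is a body with affine hull $E$. Its sections lie in sections of $B$, so $F$ is $(Q,J-j,D)$-spread with
$$D=Q^{-j}/\theta\le\min\{1/\theta,\ (Q/p)^{h-j}\}.$$
Let $v^*$ maximize $\pi_tv$ over $M=\{v:z\pm v\in K\cap E\}$. Then $z+v^*/2+M/2\subseteq F$, so $\omega_F(z+v^*/2)\ge W/2$.

By (2), Lemma A.3 applies with $h-j$ in the role of its integer parameter. It yields a body $F_1\subseteq F$, of codimension at most $h$ in $\mathbb R^d$, that is both $((1-\eta)p,J-h,1)$-spread and $((1-\eta)Q,J-h,1/\theta)$-spread.

*Step 2: entering the smaller subtree.* By Lemma A.2, the centroid $z_1$ of $F_1$ has $\omega_{F_1}(z_1)\ge p/40$. Put $F_2=(1-\eta)F_1+\eta z_1$. By concavity and (2), every $x\in F_2$ satisfies
$$\omega_K(x,\operatorname{aff}F_1)\ge\eta p/40\ge2W+1.$$
By $(*)$, all of $F_2$ satisfies the first $t-1$ inequalities of the path. Since also $F_2\subseteq V_t$, the smaller subtree at step $t$ refutes $F_2$.

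*Step 3: restoring the spread.* The body $F_2$ is $((1-\eta)^2Q,J-h,1/\theta)$-spread, and $\omega_{F_2}(z_1)\ge p/80$. Apply Lemma A.3 with $(1-\eta)^3Q$ in the role of $p$. Its hypotheses hold by (2) and because
$$\frac{\ln(1/\theta)}{-\ln(1-\eta)}\le r\le J-h.$$
We obtain a $(Q_{k-1},J_{k-1},1)$-spread body inside $F_2$. It is refuted with fewer than $2^{k-1}$ leaves, contrary to the induction hypothesis.

Thus (b) never occurs, and $K_m$ exists with $\operatorname{vol}(K_m)\ge\nu/2$. It is $(Q/2,1,1)$-spread, so its centroid has margin at least $Q/40\ge2W+1$. By $(*)$ with $E=\mathbb R^d$, this centroid lies in the region of the leaf at the end of the path. It also lies in $B$, which is a contradiction. ∎

**Proof of Theorem 2.5.** Identify the affine hull of the ellipsoid $X$ with $\mathbb R^n$, and suppose that a tree with fewer than $2^h$ leaves refutes $X$.

We first reduce the dimension. Choose an integer matrix $A_0$ with $A_0\mathbb Z^n=\mathbb Z^d$ whose rows span the same space as the branching vectors. Then $1\le d<2^h$. Each branching vector has the form $\pi'A_0$ with $\pi'$ integral, and the tree with labels $\pi'$ refutes $A_0X$. This image is an ellipsoid of lattice width at least $h^{20}$. So we may assume that $X\subset\mathbb R^d$.

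Use the Euclidean structure in which $X$ is a unit ball. Every nonzero integer vector then has dual norm at least $\lambda=h^{20}/2$. Each nonempty leaf region lies in an open halfspace disjoint from $X$.

Let $Y$ be the ball concentric with $X$ of radius $\rho=\sqrt{d/(2h+2)}$. Let $B$ be what remains of $Y$ after these halfspaces are removed. Each halfspace removes at most a fraction $e^{-d/(2\rho^2)}=e^{-h-1}$ of $Y$. Hence $\operatorname{vol}(B)\ge\operatorname{vol}(Y)/2$. By construction, the tree refutes $B$.

Now let $A\mathbb Z^d=\mathbb Z^j$ with $1\le j\le J_h$. In the dual norm, the rows of $A$ generate a lattice of determinant $\delta\ge(\lambda/\sqrt j)^j$. Let $u_i$ be the Euclidean volume of the unit $i$-ball, so that $u_{i-1}/u_i\le\sqrt i$. Then
$$\frac{\operatorname{vol}(B\cap\{Ax=y\})}{\operatorname{vol}(B)}\le\frac{2u_{d-j}}{u_d\,\rho^j\,\delta}\le\left(\frac{2\sqrt{(2h+2)J_h}}{\lambda}\right)^j\le\left(\frac{8\sqrt\ell}{h^{18}}\right)^j\le Q_h^{-j}.$$
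So $B$ is $(Q_h,J_h,1)$-spread, which contradicts Lemma B.1. ∎

**Proof of Theorem 2.4.** Take $h=\max\{\lceil h_0\rceil,\lfloor\log S\rfloor+1\}$ and $w=h^{20}$. By Theorem 2.5, the given tree refutes no ellipsoid of lattice width $w$.

For each nonempty leaf region $R$, let $y_R$ minimize $f$ over $R$. Then $f(y_R)\ge\tau$. First-order optimality and (1) give
$$f(x)\ge\tau+\|x-y_R\|^2\qquad\text{for all }x\in R.\tag{3}$$
Fix a level $j\ge1$. Choose $i\le j$ with $\lambda_i=\max\{\lambda_1,\dots,\lambda_j\}$, and put $\rho=w/(2\lambda_i)$.

*Every counted node of level $j$ is close to some $y_R$.* Let $z$ be a point of such a node with $f(z)\le\tau$. Let $E$ be the node of level $i-1$ that contains it, and let $x_0$ minimize $f$ on $E$.

Because the basis is thin, the ball in $E$ with center $x_0$ and radius $\rho$ has lattice width $2\rho\lambda_i=w$. Some point $x$ of this ball therefore lies in a leaf region $R$. By (1), we have $f(x)\le f(x_0)+\kappa\rho^2$ and $\|z-x_0\|^2\le\tau-f(x_0)$. Together with (3), these give
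$$\|x-y_R\|^2+\|z-x_0\|^2\le\kappa\rho^2.$$
Since $\|x-x_0\|\le\rho$, it follows that $\|z-y_R\|\le3\sqrt\kappa\,\rho$.

*Few nodes are close to a given point $y$.* Project $y$ successively onto the ancestors of the node with right-hand side $b\in\mathbb Z^j$. By Pythagoras, the squared distance from $y$ to that node is
$$\sum_{s\le j}(b_s-c_s)^2/\lambda_s^2,$$
where $c_s$ depends only on $y$ and $b_1,\dots,b_{s-1}$.

Let $a_s=b_s-\lfloor c_s+\frac12\rfloor$. The integer vector $a$ determines $b$, and $|a_s|\le2|b_s-c_s|$. If the distance is at most $3\sqrt\kappa\,\rho$, then
$$\sum_s|a_s|\le\sum_sa_s^2\le4\lambda_i^2\cdot9\kappa\rho^2=9\kappa w^2.$$
There are at most $(2n+1)^{9\kappa w^2}$ such vectors $a$.

Summing over the leaves and the levels gives
$$N(f,\tau)\le1+nS(2n+1)^{9\kappa h^{40}}.$$
Since $h=O(\log(2S))$, the theorem follows. ∎

**Proof of Corollary 3.1.** The value of a node is the minimum of $f_t$ on it. By convexity, the children of a node form two sequences of nondecreasing value, one on each side of the continuous minimizer.

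Maintain a queue ordered by value, starting from the root. When a node is removed, insert its successor in its own sequence and the first child in each of its two sequences. The first node of level $n$ to be removed is optimal, and every removed node has value at most $\mathrm{OPT}(t)$. Hence at most $3N(f_t,\mathrm{OPT}(t))+1$ nodes are evaluated. Now apply Theorem 2.4 with $\kappa=1$. ∎

**Proof of Proposition 3.2.** Let $j=\lfloor n/4\rfloor$, and let $P$ be the orthogonal projection onto the span of $\pi_1,\dots,\pi_j$. We repeatedly use the fact that, for any vectors $u$ and $v$, one choice of sign gives $\|u\pm v\|^2\le\|u\|^2+\|v\|^2$.

Since $\sum_i\|Pe_i\|^2=j$, some set $I$ of $k$ indices satisfies $\sum_{i\in I}\|Pe_i\|^2\le k/4$. Choose signs so that $t=\frac12\sum_{i\in I}\pm e_i$ has $\|Pt\|^2\le k/16$. Then $\mathrm{OPT}(t)=k/4$. Branching on $x_i\le\lfloor t_i\rfloor$ for every $i\in I$ proves this bound with $2^k$ leaves.

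Next choose $j$ indices whose vectors $Pe_i$ are linearly independent. For each subset $I'$ of $\lfloor k/8\rfloor$ of these indices, choose signs so that $x=\sum_{i\in I'}\pm e_i$ satisfies
$$\|P(x-t)\|^2\le k/16+k/8\le k/4.$$
The left side is the minimum of $f_t$ on the level-$j$ node through $x$. Different subsets give different values of $Px$, and hence different nodes. ∎

**Proof of Proposition 3.3.** By the Minkowski–Hlawka theorem, there is a lattice of determinant one with minimum length $\Omega(\sqrt n)$. Let $G\mathbb Z^n$ be its dual, so that $\lambda_1=\Omega(\sqrt n)$. Balls of volume less than one centered at the points of $G\mathbb Z^n$ cannot cover space. Hence some target has $\sqrt{\mathrm{OPT}(t)}=\Omega(\sqrt n)$.

A tree proving $f_t\ge r^2$, with $r>0$, refutes the closed ball of radius $r/2$ about $t$. This ball has lattice width $r\lambda_1$. Theorem 2.5 gives $r\lambda_1=O(\log^{20}(2S))$, and the claim follows. ∎
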